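# A Sharp Scaling Threshold for Fitting Hölder Functions by Fractal Perturbations with Free Horizontal Maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fractal perturbation of a function $u$ is determined by $N$ subintervals of $[0,1]$, scaling factors $s_i$, and homeomorphisms $L_i$. Luor and Liu bounded its mean squared error when $u$ is the Nadaraya–Watson estimator. For fixed scaling, their bound does not tend to zero. We ask when the integrated error can be removed by choosing the $L_i$. Let $0<\beta<1$ and let $u$ be Lipschitz. If $\sum|s_i|^{1+1/\beta}<1$, every $\beta$-Hölder ball around $u$ contains a function at positive $L^2$ distance from all the perturbations. If the sum exceeds $1$, then under sign and nondegeneracy conditions a small ball is approximated arbitrarily well away from one endpoint. For $N\ge9$, and $u$ minus its chord nonconstant on each subinterval, the critical bound on $\max|s_i|$ in $L^2[0,1]$ is exactly $N^{-\beta/(1+\beta)}$. Above it, fractal perturbations attain the minimax regression rate on small balls. Below it, they are inconsistent on every ball. The case of equality is left open.

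**Keywords:** fractal interpolation; Nadaraya–Watson estimator; scaling factors; lower bounds; curve fitting

## 1. Introduction

A model for curve fitting is limited by the functions it can approximate. If the unknown function lies at a positive distance from the model, additional data cannot remove the error. It is therefore useful to know which parameter values make a model rich enough.

Kernel smoothing is well understood in this respect. For a $\beta$-Hölder regression function, $0<\beta\le1$, and $n$ regularly spaced observations, the Nadaraya–Watson estimator attains the optimal mean squared error, of order $n^{-2\beta/(2\beta+1)}$. See [1,2].

Fractal interpolation functions were introduced by Barnsley [3], and fractal perturbations of a given seed function were developed by Navascués [4]. Methods for fitting their parameters appear in [5,6]. In [7], fractal interpolation bases were used in networks for rough targets. In [8,9], the authors represented certain irregular functions as monotone time changes of monofractal ones.

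The work closest to ours is [10], where Luor and Liu took the Nadaraya–Watson estimator as the seed. For $s=\max|s_i|<2^{-1/2}$, they proved an upper bound on the mean squared error whose limit is a positive multiple of $s^2/(1-2s^2)$. Their horizontal maps $L_i$ are arbitrary increasing homeomorphisms and need not be contractions. In their example, the seed is computed from 11 observations, and its perturbation is used to fit 287.

The purpose of this paper is to determine how much this freedom can reduce the integrated error. Let $0<\beta<1$ and let the seed be Lipschitz. Theorem 1 shows that an error remains on every Hölder ball around the seed if
$$\sum_{i=1}^N|s_i|^{1+1/\beta}<1.$$
This stays true if the knots may be moved and the seed may be replaced by any other within a fixed bound on size and variation. Theorem 2 gives a converse for small balls when the sum exceeds $1$ and the seed is nondegenerate. The converse holds away from the endpoint $0$ for all nonzero factors with $s_1<0$ or $s_N<0$. It holds on the whole interval for equal negative factors and $N\ge9$. In the latter setting the threshold is $s=N^{-\beta/(1+\beta)}$, which is larger than the value $N^{-\beta}$ suggested by matching Hölder exponents. Section 5 gives the statistical consequences. We know of no earlier result that determines this threshold.

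Several tools are borrowed. The averaging over parameters in Section 4 follows the projection arguments of Marstrand and Kaufman [11,12]. The passage to words with a common ratio is as in [13]. The use of random perturbations to obtain a self-reproducing covering property is in the spirit of [14]. The counting of order types in Section 3 is suggested by kneading theory [15].

Throughout, $I=[0,1]$, $N\ge2$, $0=t_0<\dots<t_N=1$, and $I_i=[t_{i-1},t_i]$. For $0<\beta\le1$, we put $\kappa=1+1/\beta$ and
$$[e]_\beta=\sup_{t\ne t'}\frac{|e(t)-e(t')|}{|t-t'|^\beta},\qquad \mathcal H^\beta(r)=\{e\in C[I]:\|e\|_\infty\le r,\ [e]_\beta\le r\}.$$
Words and sequences in the letters $1,\dots,N$ are ordered lexicographically. Within a word, $i^k$ means $k$ copies of the letter $i$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Fractal Perturbations with Prescribed Orbits

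In this section, we recall the construction and show how to prescribe the values of a perturbation.

Let $u\in C[I]$. Let $p$ be its chord, that is, the affine function that agrees with $u$ at $0$ and $1$, and put $v=u-p$. Let $\mathbf s=(s_1,\dots,s_N)$ with $s=\max|s_i|<1$. For continuous nondecreasing surjections $T_i:I_i\to I$, consider
$$g(t)=v(t)+s_i\,g(T_i(t)),\qquad t\in I_i.\tag{1}$$
The right-hand side defines a contraction on the continuous functions vanishing at $0$ and $1$. Hence (1) has a unique solution in that space, and $\|g\|_\infty\le\|v\|_\infty/(1-s)$. When $T_i=L_i^{-1}$ for increasing homeomorphisms $L_i:I\to I_i$, the function $f=p+g$ is the fractal perturbation of [10].

**Definition 1.** *For fixed knots, $\mathcal F(u,\mathbf s)$ is the set of these functions $f$ as the $L_i$ vary, and $\mathcal F_s(u)$ is its union over all vectors with $|s_i|\le s$. For $\boldsymbol\sigma\in(0,1)^N$ and $V>0$, $\mathcal G(\boldsymbol\sigma,V)$ is the union of $\mathcal F(u,\mathbf s)$ over all knots $t_1,\dots,t_{N-1}$, all $\mathbf s$ with $|s_i|\le\sigma_i$, and all $u\in C[I]$ whose uniform norm and total variation are at most $V$.*

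Every perturbation equals $u$ at the knots, so the pointwise error there cannot be improved. This is why we measure errors in $L^2$.

For a word $w=w_1\cdots w_k$, put $L_w=L_{w_1}\circ\dots\circ L_{w_k}$, $I_w=L_w(I)$, and $s_w=s_{w_1}\cdots s_{w_k}$. Define $\sigma_w$ in the same way. Let $v_w=v\circ L_w^{-1}$ on $I_w$ and $v_w=0$ elsewhere. Iterating (1) gives
$$f=p+\sum_w s_wv_w,\tag{2}$$
where the sum includes the empty word.

Let $S$ delete the first letter of a sequence. A *placement* consists of a finite set $\Omega$ of infinite sequences with $S\Omega\subset\Omega$ and a nondecreasing map $h:\Omega\to I$ with $h(\omega)\in I_{\omega_1}$. Its values are
$$G(\omega)=\sum_{k\ge0}s_{\omega_1\cdots\omega_k}\,v(h(S^k\omega)).\tag{3}$$
Let $A_1,\dots,A_n$ be disjoint open intervals, listed from left to right, with $A_j\subset I_{i_j}$. An assignment of sequences $\omega^j\in\Omega$ to these intervals is *compatible* if $i_1\omega^1\le\dots\le i_n\omega^n$ and, for each $j$ and each $\omega\in\Omega$, one of the following holds:

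- $\omega<i_j\omega^j$ and $h(\omega)\le\inf A_j$;
- $\omega>i_j\omega^j$ and $h(\omega)\ge\sup A_j$.

**Lemma 1.** *For a compatible assignment, the function equal to $u+s_{i_j}G(\omega^j)$ on $A_j$ is a limit in $L^2(\bigcup A_j)$ of members of $\mathcal F(u,\mathbf s)$ with piecewise linear $L_i$.*

**Proof.** For small $\gamma>0$, choose a strictly increasing $h_\gamma:\Omega\to I$ such that $|h_\gamma-h|<\gamma$ and $h_\gamma(\omega)$ is interior to $I_{\omega_1}$. Prescribe $T_i(t_{i-1})=0$, $T_i(t_i)=1$, and
$$T_i(h_\gamma(i\omega))=h_\gamma(\omega)\quad(i\omega\in\Omega),\qquad T_{i_j}=h_\gamma(\omega^j)\ \text{ on }[\inf A_j+\gamma,\ \sup A_j-\gamma].$$
By compatibility, linear interpolation gives continuous nondecreasing surjections $T_i$. Let $g$ solve (1).

The number $g(h_\gamma(\omega))$ is given by (3) with $h_\gamma$ in place of $h$, so it tends to $G(\omega)$ as $\gamma\to0$. On the shortened interval $A_j$ we have $p+g=u+s_{i_j}g(h_\gamma(\omega^j))$. Since $g$ is bounded independently of $\gamma$, the functions $p+g$ converge to the required limit.

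Finally, replace $T_i$ by $(1-\eta)T_i+\eta\ell_i$, where $\ell_i:I_i\to I$ is the increasing affine bijection. These maps are piecewise linear homeomorphisms. By (1), the solution changes by at most $\frac{s}{1-s}\sup_{|x-y|\le\eta}|g(x)-g(y)|$, which tends to zero with $\eta$. □

## 3. The Lower Bound

We first show that, once the time parameter is ignored, the members of $\mathcal G(\boldsymbol\sigma,V)$ have few possible shapes at each scale. A *cell* of a finite subset of $I$ is a closed interval between two consecutive points.

**Lemma 2.** *Let $q>1$ and $\sum\sigma_i^q<1$. There are a constant $C$ and sets $\mathcal D_k$ of finite real sequences, with $\log|\mathcal D_k|\le Ck^22^k$ for $k\ge1$, such that every $f\in\mathcal G(\boldsymbol\sigma,V)$ admits finite sets $\{0,1\}\subset P_1\subset P_2\subset\dots\subset I$ with the following properties.*

*(i) The oscillation of $f$ on each cell of $P_k$ is at most $Ck2^{-k}$.*

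*(ii) We have $|P_k|\le C2^{qk}$. For $l\ge k$, each cell of $P_k$ contains at most $Ck2^{q(l-k)}$ points of $P_l$.*

*(iii) The values of $f$ on $P_k$, listed from left to right, differ termwise by at most $Ck2^{-k}$ from a member of $\mathcal D_k$.*

**Proof.** Let $\psi$ be the inverse of the homeomorphism
$$t\mapsto\frac{t+\operatorname{Var}(u;[0,t])}{1+\operatorname{Var}(u;I)},$$
and put $Z_a=\{\psi(j2^{-a}):0\le j\le2^a\}$. Both $p$ and $v$ are bounded by $C$ and oscillate by at most $C2^{-a}$ on each cell of $Z_a$.

Let $\sigma=\max\sigma_i$ and $K=\lceil k/\log_2(1/\sigma)\rceil$. Call a word $w$ *$k$-large* if $\sigma_w\ge2^{-k}$. Such a word has length at most $K$. Define
$$P_k=\bigcup_{w\ k\text{-large}}L_w(Z_{a(w)}),\qquad a(w)=\lfloor\log_2(2^k\sigma_w)\rfloor.$$
These sets increase with $k$. Each $w$ contributes at most $2(2^k\sigma_w)^q$ points, and $\sum_w\sigma_w^q<\infty$. Hence $|P_k|\le C2^{qk}$.

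Let $A$ be a cell of $P_k$. If $w$ is $k$-large and $I_w$ meets the interior of $A$, then $A\subset I_w$ and $L_w^{-1}(A)$ lies in a cell of $Z_{a(w)}$. There are at most $K+1$ such words, and each contributes at most $C2^{-k}$ to the oscillation of (2) on $A$. The same bound holds for $p$. At any point $t$, the words with $v_w(t)\ne0$ are prefixes of one another. Those that are not $k$-large therefore contribute at most $2^{-k}\|v\|_\infty/(1-\sigma)$. This proves (i).

Next we count the points of $P_l$ interior to $A$. Each of the above $k$-large words contributes at most $2^{l-k}$. Any other contributing word has the form $w'w''$, where $w'$ is its shortest prefix that is not $k$-large. There are at most $N(K+1)$ choices of $w'$, and each accounts for at most $2\sum_{w''}(2^{l-k}\sigma_{w''})^q$ points. This proves (ii).

For (iii), give the point $L_w(\psi(j2^{-k}))$ the label $(w,j)$, where $|w|\le K$ and $0\le j\le 2^k$. The *order type* records which of $<,=,>$ holds between each pair of labelled points. To compare two points, delete the longest common prefix of their words. If both remainders are nonempty, the answer depends only on the labels. Otherwise we compare a point of $Z_k$ with a point of
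$$\bigcup_{|w|=l}L_w(Z_k)\qquad\text{for some }l\le K.$$
For fixed $l$, this set has $e^{O(k)}$ points, and its internal order depends only on the labels. A point of $Z_k$ thus has $e^{O(k)}$ possible positions relative to it. There are $O(k2^k)$ choices of that point and of $l$, so there are at most $\exp(Ck^22^k)$ order types.

Record also the $s_i$ and the values of $p$ and $v$ on $Z_k$, rounded to multiples of $2^{-k}$. The number of records is still at most $\exp(Ck^22^k)$.

The labels used in $P_k$ depend only on $k$ and $\boldsymbol\sigma$. For a labelled point $x$ and $|w|\le K$, the order type determines whether $x\in I_w$. If so, it also determines a cell of $Z_k$ containing $L_w^{-1}(x)$. The record therefore determines $p(x)$ and $v_w(x)$ within $C2^{-k}$. It determines $s_w$ within $|w|\sigma^{|w|-1}2^{-k}$. At most two words of each length have $x\in I_w$, and the words longer than $K$ contribute at most $C2^{-k}$ to (2). Thus the record determines $f(x)$ within $Ck2^{-k}$. Let $\mathcal D_k$ contain one list of values for each record that occurs. □

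**Theorem 1.** *Let $0<\beta<1$ and $\sum\sigma_i^{1+1/\beta}<1$. Let $m_0$ be Lipschitz on $I$, let $J\subset I$ be a closed interval of positive length, and let $V,r>0$. Then there is a piecewise linear $e\in\mathcal H^\beta(r)$ such that*
$$\inf_{f\in\mathcal G(\boldsymbol\sigma,V)}\|f-(m_0+e)\|_{L^2(J)}>0.$$

**Proof.** The target will oscillate around levels that are chosen at random on several scales. We show that following it requires more points than Lemma 2 allows.

Since $\kappa>2$, we can choose $q\in(2,\kappa)$ with $\sum\sigma_i^q<1$. Choose $\alpha\in(q-1,1/\beta)$ and $\theta\in(1,\alpha)$. Put $\gamma=1+\alpha-q>0$, and fix an integer $M\ge1$ with $\gamma\theta^M>1$. For a large integer $k$ and $0\le j\le M$, set
$$k_j=\lfloor\theta^jk\rfloor,\qquad \epsilon_j=2^{-k_j},\qquad \tau_j=k^2\epsilon_j,\qquad n_j=2^{\lfloor\alpha k_j\rfloor}.$$
Constants below do not depend on $k$ or $f$. For large $k$, the errors in Lemma 2(i) and (iii) at index $k_j$ are at most $\tau_j/4$, and $\operatorname{Lip}(m_0)/n_M\le\epsilon_M$. Because $1<\theta<\alpha$, we also have, for $j<M$,
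$$\tau_{j+1}\le\epsilon_j/4,\qquad \operatorname{Lip}(m_0)/n_j\le\epsilon_{j+1},\qquad |\mathcal D_{k_{j+1}}|\le2^{n_j}.\tag{4}$$

*Step 1: The target.* Divide $J$ into $n_0$ equal intervals, called frames. Their middle thirds are the blocks of generation $0$. Divide each block of generation $j$ into $n_{j+1}/n_j$ equal frames, whose middle thirds are its children. Let $\mathcal B_j$ be the set of the $n_j$ blocks of generation $j$. Let $\chi_B$ be the trapezoidal function equal to $1$ on $B$ and to $0$ outside its frame.

For $j<M$ and $B\in\mathcal B_j$, choose $U_B$ independently and uniformly in $[0,\epsilon_j]$. Put
$$e=\sum_{j<M}\sum_{B\in\mathcal B_j}U_B\chi_B+\tau_M\sum_{B\in\mathcal B_M}\chi_B.$$
Generation $j$ has height at most $\tau_j$ and slope at most $C\tau_jn_j$. Its Hölder seminorm is therefore at most $C\tau_jn_j^\beta$, which tends to zero because $\alpha\beta<1$. Thus $e\in\mathcal H^\beta(r)$ for large $k$.

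Let $y_B$ be the value of $m_0$ at the centre of $B$ plus $\sum_{B'\supsetneq B}U_{B'}$. By (4), each child $B'$ of $B\in\mathcal B_j$ satisfies
$$|y_{B'}-y_B-U_B|\le\epsilon_{j+1}.\tag{5}$$

Put $\pi_j=4^{j-M}$ and $\mu_j=k^{-5(M-j)}(\epsilon_j/\epsilon_M)^\gamma$. Then $\mu_j\ge1$ for large $k$. We say that $f$ has *property $(E_j)$* if at least $\pi_jn_j$ blocks $B\in\mathcal B_j$ have sets $X_B\subset P_{k_j}$ such that:

- $|X_B|\ge\mu_j$, and $|f-y_B|\le\tau_j$ on $X_B$;
- $X_B$ lies strictly to the left of $X_{B'}$ whenever $B$ lies to the left of $B'$.

*Step 2: Choice of the levels.* For $j<M$, put
$$D_j=\left\lceil\frac{\pi_{j+1}\mu_{j+1}n_{j+1}}{2n_j}\right\rceil,\qquad Q_j=\left\lfloor\frac{D_j\epsilon_j}{k\tau_{j+1}}\right\rfloor.$$
Fix $\xi\in\mathcal D_{k_{j+1}}$ and $\mathcal T\subset\mathcal B_j$. A term of $\xi$ is a *candidate* for $B$ if it is within $2\epsilon_j$ of $y_B$. It is a *hit* if it is within $3\tau_{j+1}$ of $y_B+U_B$. Every hit is a candidate.

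Read $\xi$ once from left to right, letting the blocks of $\mathcal T$ take turns in order. Each block reads until it has found $D_j$ hits or the sequence ends. Call $B$ *lucky* if there are at least $D_j$ hits among its first $Q_j$ candidates that are unread when its turn begins. If fewer than $Q_j$ remain, use all of them.

Condition on the variables $U_{B'}$ of earlier generations and of earlier blocks of $\mathcal T$. These candidates are then fixed, and each is a hit with probability at most $6\tau_{j+1}/\epsilon_j$. By Markov's inequality, $B$ is lucky with conditional probability at most $6/k$. Hence at least $\pi_jn_j$ blocks are lucky with probability at most $2^{n_j}(6/k)^{\pi_jn_j}$.

By (4), the sum of these probabilities over $j$, $\xi$, and $\mathcal T$ is at most
$$\sum_{j<M}\bigl(8(6/k)^{\pi_j}\bigr)^{n_j},$$
which is less than $1$ for large $k$. Fix the $U_B$ so that, for every $j$, $\xi$, and $\mathcal T$, fewer than $\pi_jn_j$ blocks are lucky.

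*Step 3: $(E_{j+1})$ implies $(E_j)$.* Suppose that $f$ has property $(E_{j+1})$. Let $\xi$ be the sequence given by Lemma 2(iii) at index $k_{j+1}$. Let $\mathcal T$ consist of the blocks in $\mathcal B_j$ for which at least a fraction $\pi_{j+1}/2$ of the children occur in $(E_{j+1})$. Then $|\mathcal T|\ge\pi_{j+1}n_j/2=2\pi_jn_j$.

For $B\in\mathcal T$, the sets of its children contain at least $D_j$ points in total. By (5), all of them give hits for $B$. By induction along $\mathcal T$, each block finds $D_j$ hits no later than the last of these points.

At least $\pi_jn_j$ blocks of $\mathcal T$ are not lucky, and each of them reads at least $Q_j$ candidates. At the corresponding points of $P_{k_{j+1}}$ we have $|f-y_B|\le3\epsilon_j$. Replace each point by the largest point of $P_{k_j}$ not exceeding it, and discard the leftmost point obtained for each block. The resulting sets are strictly ordered, and $|f-y_B|\le\tau_j$ on them by Lemma 2(i). By Lemma 2(ii), each has at least
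$$\frac{Q_j}{Ck(\epsilon_j/\epsilon_{j+1})^q}-1\ \ge\ c\,\mu_{j+1}k^{-4}\left(\frac{\epsilon_j}{\epsilon_{j+1}}\right)^{\gamma}-1\ =\ ck\mu_j-1\ \ge\ \mu_j$$
points. This is $(E_j)$.

*Step 4: Conclusion.* Property $(E_0)$ would give $\pi_0n_0\mu_0\le|P_k|\le C2^{qk}$. Taking logarithms yields $\gamma\theta^Mk\le k+O(\log k)$, which is false for large $k$. Fix such a $k$. By Step 3, no member of $\mathcal G(\boldsymbol\sigma,V)$ has property $(E_M)$.

Let $m=m_0+e$. The interior of the frame of each $B\in\mathcal B_M$ contains an interval on which $|m-y_B|\le\tau_M/8$, followed by one on which $|m-y_B-\tau_M|\le\tau_M/8$. If $\|f-m\|_{L^2(J)}$ is below a positive number independent of $f$, each such pair of intervals contains points $x<x'$ at which $|f-m|\le\tau_M/8$.

Then $f(x')-f(x)\ge\tau_M/2$, so $[x,x']$ meets $P_{k_M}$ by Lemma 2(i). At the first point of this intersection, $|f-y_B|\le\tau_M$. Thus $f$ has property $(E_M)$, which is impossible. □

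## 4. Approximation of Hölder Balls

In this section, we show that the exponent $1+1/\beta$ cannot be changed. The first step is to follow a Hölder function by an increasing family of sequences.

Let $\Psi_a$ be affine maps of $\mathbb R$, indexed by a finite ordered set, whose slopes have a common absolute value $\epsilon\in(0,1)$. For a sequence $\mathbf a$ of indices, write $\Psi(\mathbf a)=\lim_k\Psi_{a_1}\circ\dots\circ\Psi_{a_k}(0)$.

**Lemma 3.** *Let $b>0$ and $R=\lceil\epsilon^{-1/\beta}\rceil$. Suppose that for each $z\in[-b,b]$, at least $R$ indices satisfy $|\Psi_a^{-1}(z)|\le b/2$. Then every $e\in\mathcal H^\beta(\epsilon b/2)$ is a uniform limit of functions $\Psi(\mathbf a(t))$, where $\mathbf a(t)$ is a nondecreasing step function whose finitely many values are eventually constant sequences.*

**Proof.** Call $e$ admissible if $|e(0)|\le b$ and $[e]_\beta\le\epsilon b/2$. Choose indices $a_1<\dots<a_R$ for $z=e(0)$, and put
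$$e_j(t)=\Psi_{a_j}^{-1}\bigl(e((j-1+t)/R)\bigr),\qquad 1\le j\le R.$$
Then $|e_j(0)|\le b/2+[e]_\beta/\epsilon\le b$ and $[e_j]_\beta\le[e]_\beta/(\epsilon R^\beta)\le[e]_\beta$. Each $e_j$ is admissible, so the procedure can be repeated.

After $k$ rounds, the $R^k$ equal subintervals of $I$ carry increasing words of length $k$. On each subinterval, $e$ takes its values in the image of $[-2b,2b]$ under the corresponding composition. Append one fixed constant sequence to all the words. The error is $O(\epsilon^k)$. □

**Theorem 2.** *Let $0<\beta\le1$, $u\in C[I]$, and $\sum|s_i|^{1+1/\beta}>1$. Consider the following two cases.*

*(a) All $s_i$ are nonzero, $\min\{s_1,s_N\}<0$, and $J=[\delta,1]$, where $0<\delta<t_1$ and $v$ does not vanish identically on $[0,\delta]$.*

*(b) $N\ge9$, $s_1=\dots=s_N=-s$, $v$ is nonconstant on every $I_i$, and $J=I$.*

*In either case, there is $r>0$ such that $u+\mathcal H^\beta(r)$ lies in the $L^2(J)$-closure of $\mathcal F(u,\mathbf s)$. Piecewise linear $L_i$ suffice.*

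**Proof.** In case (b), choose $\delta$ as in (a). The construction is linear in $u$, so we may multiply $u$ by a nonzero constant and assume that $v>4$ somewhere on $[0,\delta]$. Then
$$\zeta(y)=\min\{t:v(t)=y\}$$
is an increasing map from $[0,4]$ into $[0,\delta)$.

We shall use points $x_i\in I_i$ with $x_1=0$ and $x_N=1$. For a word $w$, put
$$a(w)=\sum_j s_{w_1\cdots w_{j-1}}v(x_{w_j}).$$
A word containing only the letters $1$ and $N$ is called *neutral*. For such a word, $a(w)=0$.

*Step 1: Words.* Let $K\ge5$ be odd, and let $\mathcal W$ consist of the words of length $K$ that begin with $N$ and end with $1$. Take $K$ so large that
$$\Lambda=\sum_{w\in\mathcal W}|s_w|^\kappa=|s_1s_N|^\kappa\Bigl(\sum_i|s_i|^\kappa\Bigr)^{K-2}>1.$$

In case (b), let $\nu$ be the least positive integer with $s^\nu<1/2$. If $\nu=1$, then $s>N^{-1/2}>2/N$. If $\nu\ge2$, then $s^\nu\ge1/4>2/N$. Thus, in case (b), we may also require
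$$(2/N)^{1-2\nu/K}=s^{\nu(1+\gamma)}\quad\text{for some }\gamma>0.\tag{6}$$

Let $k$ be large. Constants below do not depend on $k$. The concatenations $w$ of $k$ members of $\mathcal W$ have at most $(Kk+1)^N$ different products $s_w$. We can therefore choose concatenations $W_1<\dots<W_n$ with a common product and
$$n|s_{W_1}|^\kappa\ge\Lambda^k/(Kk+1)^N.$$
In case (b), take all the concatenations.

Let $V_1<\dots<V_M$ be the concatenations of $\lceil3\log_2k\rceil$ words from $\{N1N1^{K-3},\,NN1^{K-2}\}\subset\mathcal W$. They are neutral, they have a common product, and $M\ge k^3$. Define three *gates*
$$\Gamma_0=1N^K1,\qquad\Gamma_1=1N^{K+1}1,\qquad\Gamma_2=1N^{K+2}1.$$
Put $b=s_{\Gamma_2V_l}$, $\rho=s_{\Gamma_1W_j}$, and $\epsilon=|b\rho|$. These numbers do not depend on $l$ or $j$. As $k\to\infty$,
$$k^{-C}\le|b|\to0,\qquad n\epsilon^\kappa\to\infty,\qquad 1/\epsilon\le n\le e^{Ck}.\tag{7}$$

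*Step 2: Spreading the values.* We claim that $x_2,\dots,x_{N-1}$ and $1\le\xi_1\le\dots\le\xi_n\le2$ can be chosen, with all $\xi_j=1$ in case (b), so that the numbers
$$y_j=\xi_j+s_{\Gamma_1}a(W_j)+3\rho$$
satisfy
$$\#\{(j,j'):|y_j-y_{j'}|\le\epsilon\}\le Ck\epsilon n^2.\tag{8}$$

In case (a), choose those $x_i$ arbitrarily and put $\xi_j=1+\theta j/n$, with $\theta$ uniform in $[0,1]$. A pair $j\ne j'$ is counted with probability at most $2\epsilon n/|j-j'|$. The expected count is at most $n+4\epsilon n^2(1+\log n)$, so (8) follows from (7).

In case (b), choose the values $v(x_i)$, $2\le i\le N-1$, independently and uniformly in the intervals $v(I_i)$. We have
$$a(w)=\sum_{i=2}^{N-1}v(x_i)X_i(w),\qquad X_i(w)=\sum_{j:\,w_j=i}(-s)^{j-1}.$$
A pair of words $W,W'$ is counted in (8) with probability at most $C\min\{1,\epsilon/|X(W)-X(W')|\}$, where $|\cdot|$ is the maximum norm.

Fix $W'$ and let $W$ be uniform among $W_1,\dots,W_n$. Condition on the letters of $W$ outside the positions $1,1+\nu,1+2\nu,\dots$, and identify the letters $1$ and $N$. If two possible words first differ at position $1+i\nu$, their vectors $X$ are at distance at least
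$$s^{i\nu}\left(1-\frac{s^\nu}{1-s^\nu}\right)>0.$$
Hence, for a small $c$ and $j\le Kk/\nu$, the event $|X(W)-X(W')|\le cs^{\nu j}$ determines the letters at the first $j$ of these positions, up to the identification. At most $2(j\nu/K+1)$ of those letters are prescribed by the definition of $\mathcal W$. The others are independent and uniform. By (6), the event has probability at most $Cs^{\nu j(1+\gamma)}$.

By (7), $|\rho|^{1+\gamma}\le\epsilon$ for large $k$. Therefore
$$\mathbf P\bigl(|X(W)-X(W')|\le x\bigr)\le C\max\{x,|\rho|\}^{1+\gamma}\le Cx,\qquad\epsilon\le x\le1.$$
Summing over the $O(k)$ dyadic ranges of $x$ bounds the expected count by $Ck\epsilon n^2$. This proves the claim.

*Step 3: Covering an interval.* Let $F(x)=\#\{j:|x-y_j|\le\epsilon/4\}$. It is supported in an interval $[-A,A]$ independent of $k$. We have $\int F=n\epsilon/2$, and (8) gives $\int F^2\le Ck\epsilon^2n^2$. The set $E=\{F\ge n\epsilon/(8A)\}$ satisfies $\int_EF\ge n\epsilon/4$. By the Cauchy–Schwarz inequality, its measure is at least $c/k$.

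Choose $d_1,\dots,d_M$ independently and uniformly in $[-A-1,A+1]$. A given point of $[-1,1]$ belongs to none of the sets $d_l+E$ with probability at most $e^{-cM/k}\le e^{-ck^2}$. There is an $\epsilon/4$-net of $[-1,1]$ with $e^{O(k)}$ points, so some choice of the $d_l$ covers the net. For each $x\in[-1,1]$, at least $n\epsilon/(8A)$ pairs $(l,j)$ then satisfy
$$|x-d_l-y_j|\le\epsilon/2.$$

By (7), we can fix $k$ so large that $n\epsilon/(8A)\ge\lceil\epsilon^{-1/\beta}\rceil$ and all the numbers $\eta_l=3+bd_l$ lie in $[2,4]$. Renumber the $d_l$ so that $\eta_1\le\dots\le\eta_M$. Taking $x=z/b$, we see that the maps
$$\Psi_{l,j}(z)=b(d_l+y_j+\rho z),$$
ordered lexicographically, satisfy the hypothesis of Lemma 3 with $|b|$ in place of $b$.

*Step 4: The placement.* Since $K$ is odd and $\min\{s_1,s_N\}<0$, some word $Z=\Gamma_01^{j_0}$ satisfies $-1/3<s_Z<0$. For an eventually constant sequence $\mathbf a$ of pairs $(l,j)$, let $[\mathbf a]$ be the concatenation of the corresponding words $\Gamma_2V_l\Gamma_1W_j$. The map $\mathbf a\mapsto[\mathbf a]$ preserves order.

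We use sequences $PZ[\mathbf a]$ and their shifts, where the prefix $P$ is neutral and does not contain $1N^K$. In these sequences, $1N^K$ occurs only at the start of one of the displayed gates. Define
$$h(\omega)=\begin{cases}\zeta(-3s_Z)&\text{if $\omega$ begins with }\Gamma_0,\\ \zeta(\xi_j)&\text{if $\omega$ begins with }\Gamma_1W_j,\\ \zeta(\eta_l)&\text{if $\omega$ begins with }\Gamma_2V_l,\\ x_{\omega_1}&\text{otherwise.}\end{cases}$$
Among the sequences beginning with $1$, those that do not begin with a gate come first. They are followed by those beginning with $\Gamma_0$, $\Gamma_1$, and $\Gamma_2$, in this order. Hence $h$ is nondecreasing. By (3),
$$G(\Gamma_2V_l\Gamma_1W_j\omega)=\eta_l+b\bigl(\xi_j+s_{\Gamma_1}a(W_j)+\rho G(\omega)\bigr)=3+\Psi_{l,j}(G(\omega)-3).$$
Thus $G([\mathbf a])=3+\Psi(\mathbf a)$. The word $Z$ cancels the constant $3$, and we obtain
$$G(PZ[\mathbf a])=s_Ps_Z\Psi(\mathbf a).\tag{9}$$

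*Step 5: The assignment.* Let $K_1$ exceed the length of every run of equal letters in all the sequences $Z[\mathbf a]$, and put $K_2=2K_1+2$. Attach prefixes to intervals as follows, omitting empty intervals.

1. To $(t_{i-1},x_i)$, $2\le i\le N$, attach $1^{K_2}$.
2. To $(x_i,t_i)$, $2\le i\le N-1$, and to $(\zeta(\eta_M),t_1)$, attach $N^{K_2}$.
3. In case (b) only, consider the points $\zeta(-3s_Z),\zeta(1),\zeta(\eta_1),\dots,\zeta(\eta_M)$. They correspond to the words $\Gamma_0,\Gamma_1,\Gamma_2V_1,\dots,\Gamma_2V_M$. Write such a word as $1Q$. Attach $Q1^{K_1}$ to the interval from the preceding point (or from $0$, for the first word) to the point of $1Q$.

These intervals cover $J$ up to a finite set, and all the prefixes are of the kind allowed in Step 4. Put
$$r=\tfrac12\epsilon|b|\min_{i,P}|s_is_Ps_Z|,$$
and let $e\in\mathcal H^\beta(r)$. For an interval in $I_i$ with prefix $P$, apply Lemma 3 to $e/(s_is_Ps_Z)$. Assign $PZ[\mathbf a(t)]$ to each piece of the interval on which $\mathbf a(t)$ is constant. Let $\Omega$ consist of all assigned sequences and their shifts. It is finite because the sequences are eventually periodic.

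We check compatibility. Within each $I_i$, the assigned sequences are nondecreasing from left to right. Members of $\Omega$ whose first letter is not $i$ lie on the correct side automatically. So let $i\omega\in\Omega$. In members of $\Omega$, a run of length at least $K_2$ can occur only as the initial run.

For an interval of type 1, we have $i\ge2$, so $\omega$ does not begin with $1^{K_2}$. It is therefore larger than the assigned sequences, and $h(i\omega)=x_i$ lies to the right.

For type 2, we have $i<N$, so $\omega$ does not begin with $N^{K_2}$. It is smaller than the assigned sequences, and $h(i\omega)$ lies to the left.

For type 3, a member of $\Omega$ beginning with $1Q$ is a tail of some $Z[\mathbf a]$. It contains no run $1^{K_1}$, so it is larger than every sequence beginning with $1Q1^{K_1}$. Members beginning with later words of the list are also larger, and the remaining members beginning with $1$ are smaller. Their positions under $h$ lie on the corresponding sides.

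Lemma 1 and (9) now show that $u+e$ lies in the closure. □

Some sign condition is needed in Theorem 2. If $u\ge p$ and all $s_i\ge0$, then (2) gives $f\ge u$.

The radius obtained above may be very small. With a constant factor to spare, a shorter construction gives an explicit radius.

**Theorem 3.** *Let $0<\beta\le1$, $0<s<1$, and $s_1=\dots=s_N=-s$. Suppose that $A=\|v\|_\infty>0$ and that $v$ oscillates by at most $As^\kappa/32$ on each $I_i$. Let $e\in C[I]$ be such that its restriction to each $I_i$, rescaled affinely to the domain $I$, belongs to $\mathcal H^\beta(As^4/16)$. Then $u+e$ lies in the $L^2(I)$-closure of $\mathcal F(u,\mathbf s)$.*

**Proof.** Changing signs if necessary, assume that $\max v=A$. Choose an index $z$ and a point $x_z\in I_z$ with $v(x_z)=sA/4$. The oscillation bound gives $z\notin\{1,N\}$. Put $x_1=0$, and put $x_i=t_i$ for $i\ne1,z$. For $i\notin\{1,z,N\}$, define
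$$\Psi_i(y)=v(t_i)-(1+s)A/4-sy.$$

For $|y|\le A/8$, the condition $|\Psi_i^{-1}(y)|\le A/16$ says that $v(t_i)$ lies in a certain subinterval of $[A/8,11A/16]$ of length $sA/8$. The values at the knots cross this interval in steps of size at most $As^\kappa/32$. Hence at least $4s^{-1/\beta}-2\ge\lceil s^{-1/\beta}\rceil$ permitted indices satisfy the condition. Lemma 3 applies with $\epsilon=s$ and $b=A/8$.

Use it on each $I_i$ for the function $-e/s^3$. Assign $1z\,\mathbf a(t)$ on $(t_{i-1},x_i)$ and $Nz\,\mathbf a(t)$ on $(x_i,t_i)$. On these sequences and their shifts, put $h(\omega)=x_{\omega_1}$. The letters $1$ and $N$ occur only in the first position, so the assignment is compatible. By (3), $G(\mathbf a)=A/4+\Psi(\mathbf a)$ and $G(1z\,\mathbf a)=G(Nz\,\mathbf a)=s^2\Psi(\mathbf a)$. Lemma 1 completes the proof. □

## 5. Application to the Nadaraya–Watson Estimator

We first use the model of [10]. Let $Y_i=m(t_i)+\varepsilon_i$, where the errors are independent, centred, and have uniformly bounded variances. Assume that $c/N\le|I_i|\le C/N$. Let $\phi\ge0$ be a compactly supported Lipschitz kernel with $\phi(0)>0$, and put
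$$\hat m(t)=\sum_{i=0}^N\lambda_i(t)Y_i,\qquad\lambda_i(t)=\frac{\phi((t-t_i)/d)}{\sum_j\phi((t-t_j)/d)}.$$

**Theorem 4.** *Let $m$ be $\beta$-Hölder, $0<\beta\le1$, and not affine. Fix $s\in(0,1)$ and let $\mathbf s=(-s,\dots,-s)$. If $d\to0$ and $Nd^2\to\infty$ as $N\to\infty$, then on events whose probabilities tend to one,*
$$\inf_{f\in\mathcal F(\hat m,\mathbf s)}\|f-m\|_{L^2(I)}=0.$$

**Proof.** The denominator of $\lambda_i$ is at least $cNd$ and has at most $CNd$ nonzero terms. Thus $|\lambda_i|\le C/(Nd)$ and $|\lambda_i'|\le C/(Nd^2)$ almost everywhere. Each $\lambda_i$ is supported in an interval of length $Cd$.

For $\xi=\sum\lambda_i\varepsilon_i$, it follows that $\mathbf E\|\xi\|_2^2\le C/(Nd)$ and $\mathbf E\|\xi'\|_2^2\le C/(Nd^3)$. The inequality $\|\xi\|_\infty^2\le\|\xi\|_2^2+2\|\xi\|_2\|\xi'\|_2$ and the bias bound $Cd^\beta$ give
$$\mathbf E\|\hat m-m\|_\infty^2\le Cd^{2\beta}+\frac{C}{Nd^2}\to0.$$
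Moreover, $\operatorname{Lip}(\hat m)\le C\sum|Y_i|/(Nd^2)$, so $\mathbf E\operatorname{Lip}(\hat m)/N\to0$.

Take $u=\hat m$ and $e=m-\hat m$. Since $m$ is not affine, $\|v\|_\infty$ converges in probability to a positive number. The largest oscillation of $v$ on an $I_i$ tends to zero in probability. So do $\|e\|_\infty$ and the largest rescaled Hölder seminorm of $e$, which is at most $C(N^{-\beta}+\operatorname{Lip}(\hat m)/N)$. Hence Theorem 3 applies with probability tending to one. □

The homeomorphisms in Theorem 4 depend on $m$. We now choose them from data, keeping the knots and the seed fixed while the sample grows. The seed may be, for example, a Nadaraya–Watson fit to an earlier sample.

Suppose that we observe $m(j/n)+\varepsilon_j$ for $0\le j\le n$, with independent standard normal errors. Define
$$\mathcal R_n(s,r)=\inf_{\hat f}\ \sup_{m\in u+\mathcal H^\beta(r)}\mathbf E\|\hat f-m\|_{L^2(I)}^2,$$
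where the infimum is over estimators with values in $\mathcal F_s(u)$.

**Theorem 5.** *Let $0<\beta<1$, $0<s<1$, and $N\ge9$. Let $u$ be Lipschitz, with $u-p$ nonconstant on every $I_i$.*

*(i) If $s<N^{-\beta/(1+\beta)}$, then $\inf_n\mathcal R_n(s,r)>0$ for every $r>0$.*

*(ii) If $s>N^{-\beta/(1+\beta)}$, then $\mathcal R_n(s,r)\asymp n^{-2\beta/(2\beta+1)}$ as $n\to\infty$ for every sufficiently small fixed $r>0$.*

**Proof.** Part (i) follows from Theorem 1 with $\sigma_i=s$, $m_0=u$, and $J=I$.

For (ii), let $\tilde m$ be the Nadaraya–Watson estimator from the $n+1$ observations, with bandwidth $n^{-1/(2\beta+1)}$. By ([10], Theorem 2), its mean squared error is at most $Cn^{-2\beta/(2\beta+1)}$, uniformly on $I$ and over the ball.

Take an $L^2$-dense sequence in $\mathcal F_s(u)$. Let $\hat f$ be its first member whose distance from $\tilde m$ is within $1/n$ of the infimum. For small $r$, Theorem 2(b) puts $m$ in the closure of this sequence. Therefore
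$$\|\hat f-m\|_2\le2\|\tilde m-m\|_2+1/n,$$
which gives the upper bound.

For the lower bound, subtract the known function $u$. In Gaussian regression on a regular grid, every estimator has worst-case mean integrated squared error at least $cn^{-2\beta/(2\beta+1)}$ on a fixed Hölder ball ([2], Section 2.6). □

**Example 1.** *In the oil price example of [10], $N=10$ and $\beta=1/2$, so $\kappa=3$. The scaling factors are*
$$0.02,\ -0.03,\ 0.08,\ -0.16,\ 0.05,\ -0.26,\ -0.36,\ -0.06,\ -0.14,\ 0.06,$$
*and $\sum|s_i|^3=0.072176$. The seed uses the Epanechnikov kernel with bandwidth $0.092$ and is Lipschitz. By Theorem 1, every $1/2$-Hölder ball around it contains a target that no choice of homeomorphisms can approach. This is a worst-case statement and does not concern the particular price series.*

*The seed is constant near each knot. If the first and last sampled prices differ, $u-p$ is therefore nonconstant on every $I_i$, and Theorem 5 applies. The critical value is $10^{-1/3}\approx0.4642$. With $|s_i|\le0.46$, a positive error remains on every ball. With $|s_i|\le0.47$, the optimal rate $n^{-1/2}$ is attained on small balls. Both values lie in the range $s<2^{-1/2}$ of [10].*

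## 6. Conclusions

For $0<\beta<1$ and a Lipschitz seed, the sum $\sum|s_i|^{1+1/\beta}$ limits what can be gained by choosing the horizontal maps. If it is less than $1$, an error remains on every Hölder ball around the seed. If it is greater than $1$, the error can be removed on small balls under the conditions of Theorem 2. The upper bound in [10] favours small scaling factors, whereas approximating a whole ball with fixed knots requires sufficiently large ones.

We have not settled the case where the sum equals $1$, the lower bound for $\beta=1$, or the converse on the whole interval for $N\le8$ or general scaling vectors. Our homeomorphisms are not contractions in general, and their slopes and numbers of pieces grow as the error decreases. The best possible error under bounds on these quantities remains to be determined.
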